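\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\RECTM{\mathrm{RECTM}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\PP{\mathcal{P}}
\def\Re{\operatorname{Re}}
\allowdisplaybreaks[4]

\begin{document}
\title{Expectile-based conditional tail moments\\ with omitted covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~If the tail index of a risk depends on covariates and some of them are not recorded, the observed conditional tail is a mixture of power laws, for which Weissman extrapolation can be inconsistent. We study nonnegative risks which, given all covariates, have a Hall-type tail that is H\"older continuous, with known exponent, in the recorded ones. No smoothness or dimension restriction is placed on the omitted covariates. For a tail index below $1/\max(k,1)$, we show that the conditional quantile, expectile and $k$th expectile-based tail moment at level $1-n^{-\kappa}$, $\kappa\ge1$, have minimax relative error $n^{-H+o(1)}$, and we find the exponents $H>0$ explicitly. Above an explicit value of $\kappa$ they do not depend on the number of recorded covariates. The tail index itself is much harder to estimate: under a doubling condition on the mixing law its minimax rate is $(\log n)^{-2}$. Under the same condition, uniformly consistent extrapolation to a level $\alpha_n\ge1-1/n$ is possible if and only if $|\log(1-\alpha_n)|=o((\log n)^2)$.

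{\bf Keywords.}~~Expectiles; Conditional tail moment; Omitted covariates; Pareto mixture; Minimax rate; Analytic continuation

{\bf AMS 2000 Subject Classification.}~~Primary 62G32; Secondary 62C20, 60G70.
\end{quote}

\section{Introduction}\label{sec1}

Let $Y\ge0$ be a risk recorded together with a covariate $X\in\R^p$. Write $\bar F(\cdot|x)$ and $m^{(1)}(x)$ for its conditional survival function and mean. At a level $\alpha\in(1/2,1)$, the conditional quantile is $q(\alpha|x)=\inf\{y:\bar F(y|x)\le1-\alpha\}$, and the conditional expectile $e(\alpha|x)$ of Newey and Powell (1987) is the root $t$ of
\begin{equation}\label{eq:exp}
 \int_t^\infty\bar F(y|x)\,dy=\frac{1-\alpha}{2\alpha-1}\big(t-m^{(1)}(x)\big).
\end{equation}
Xiong and Peng (2023) introduced the regression expectile-based conditional tail moment
\[
 \RECTM_k(\alpha|x)=\E[Y^k\,|\,Y>e(\alpha|x),X=x].
\]
For a heavy tail with index $\gamma(x)$, they estimate it at an intermediate level through the approximation $e(\alpha|x)^k/(1-k\gamma(x))$, and reach higher levels with the factor of Weissman (1978). Daouia et al. (2011), El Methni et al. (2014) and Girard et al. (2022) extrapolate quantiles, quantile-based tail moments and expectiles in the same way. In each case the error is that of the tail index estimator, multiplied by a logarithm.

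These methods are designed for a tail index that varies with the covariates. It may then vary as well with covariates that are missing from the model. The insurance application of Xiong and Peng (2023), for instance, retains one explanatory variable out of six. We therefore impose the tail condition of Hall (1982) given $X$ and an unobserved variable $Z$, and integrate $Z$ out. Fix $x\in\R^p$, a norm $\|\cdot\|$, and constants $\beta>0$ and $C\ge2$.

\medskip\noindent\textbf{Assumption C1.} There are a probability space $(\mathcal Z,Q)$ and measurable functions $a,c,\delta$ with $1/C\le c\le C$ and $|\delta|\le C$ such that, for $\|x'-x\|\le1$ and $y\ge1$,
\begin{equation}\label{eq:model}
 \bar F(y|x')=\int_{\mathcal Z}y^{-a(x',z)}\big(c(x',z)+y^{-\beta}\delta(y|x',z)\big)\,Q(dz).
\end{equation}

A conditional density of $Z$ given $X$ with respect to $Q$ can be absorbed into $c$ and $\delta$. The function $\bar F(\cdot|x)$ is still regularly varying, with tail index
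\[
 \gamma=1/a_0,\qquad a_0=\mathop{\rm ess\,inf}_z\,a(x,z).
\]
However, as soon as $a(x,\cdot)$ has a continuous law, the second-order condition with a negative parameter fails (Remark \ref{rem1}). Weissman extrapolation can then miss the risk by a constant factor even without sampling error (Section \ref{sec3}).

Our aim is to determine what can be learned in this model from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Under the assumptions below, the answer has three parts.
\begin{itemize}
\item[(i)] At every level $1-n^{-\kappa}$, $\kappa\ge1$, the three risk measures can be estimated at a polynomial rate. We find the optimal exponents.
\item[(ii)] For $\kappa$ above an explicit threshold, these exponents are the same as without recorded covariates.
\item[(iii)] Under a doubling condition, the minimax rate for $\gamma$ is $(\log n)^{-2}$, and extrapolation is possible exactly as long as $|\log(1-\alpha_n)|=o((\log n)^2)$.
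\end{itemize}
Thus risk measures far beyond the data can be estimated much more accurately than the index from which they are usually computed.

For a single power law and no covariates, the optimal rate for $\gamma$ is due to Hall and Welsh (1984). Levels $1-n^{-\kappa}$ are studied by de Valk (2016), whose approximations for heavy tails hold on the logarithmic scale. Einmahl and He (2023) treat the Hill estimator for heterogeneous data. Li et al. (2019) obtain posterior consistency for the tail index in Pareto mixtures with a leading atom, and Yang (2025) shows that extreme observations concentrate where the conditional tail is heaviest. To our knowledge, no minimax rates were known for \eqref{eq:model}.

The closest work in method is Brown and Grabovsky (2024). They prove that a completely monotone function known to relative precision $\epsilon$ in $L^2(0,1)$ is determined at $u\ge1$ to precision $\epsilon^{(2/\pi)\arcsin(1/u)+o(1)}$. Here the precision changes by powers of $n$ along the tail and with the bandwidth, and $a_0$ is unknown. Complex analysis is used for minimax problems in mixtures by Polyanskiy and Wu (2019), and the potential theory we need is of the kind found in Saff and Totik (1997). The gain from $(\log n)^{-1}$ to $(\log n)^{-2}$ parallels that of the Lanczos method over the power method (Kuczy\'nski and Wo\'zniakowski, 1992).

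To state the remaining assumptions, fix $k>0$, $s\in(0,1]$, a nondegenerate compact interval $I\subset(k\vee1,\infty)$ and a positive function $m_0$ on $(0,\infty)$.

\medskip\noindent\textbf{Assumption C2.} We have $a_0\in I$ and $Q\{a(x,\cdot)\le a_0+v\}\ge m_0(v)$ for all $v>0$.

\medskip\noindent\textbf{Assumption C3.} For $\|x'-x\|\le1$, $z\in\mathcal Z$ and $y\ge1$,
\[
 |a(x',z)-a(x,z)|\vee|c(x',z)-c(x,z)|\vee|\delta(y|x',z)-\delta(y|x,z)|\le C\|x'-x\|^s.
\]
The same bound holds for $|\bar F(y|x')-\bar F(y|x)|$ when $0\le y<1$. Moreover, $P(\|X-x\|\le h)\ge h^p/C$ for $0<h\le1$.

\medskip\noindent\textbf{Assumption C4.} For all $v>0$, $Q\{a(x,\cdot)\le a_0+2v\}\le C\,Q\{a(x,\cdot)\le a_0+v\}$.

\medskip
Let $\PP$ be the class of laws satisfying C1--C3, and $\PP_4$ the subclass that also satisfies C4. The function $m_0$ only serves to make the results uniform: any single law satisfies the inequality in C2 for some $m_0$. Assumption C4 holds, for large $C$, if $Q$ has a density bounded above and below on a cube and $a(x,\cdot)$ is a $C^2$ function whose minima are interior and nondegenerate. We allow $p=0$, which means that no covariate is recorded.

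We now define the estimators. Put
\[
 \ell=\log n,\qquad r=\frac{s}{2s+p},\qquad \omega_j=2^{-j}\ell^{-3}\quad(0\le j\le J),
\]
where $J$ is the largest integer with $\omega_J>n^{-r}$. The $j$th window consists of the $N_j$ observations with $\|X_i-x\|^s\le\omega_j$, and $\hat F_j(y)$ is the proportion of them with $Y_i>y$. Let $\hat m$ be the mean of the $Y_i$ in the $J$th window. For a finite signed measure $\nu$ on $(0,\infty)$, write
\[
 S_\nu(y)=\int y^{-t}\nu(dt),\qquad \|\nu\|_{BL}=\sup\Big\{\Big|\int f\,d\nu\Big|:|f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.
\]
Let $\K(a',\beta')$ be the convex set of sequences $(\nu_0,\dots,\nu_J)$ of finite positive measures on $[a',\infty)$ such that, for $0\le j\le J$ and $1\le y\le n$,
\begin{align}
 \|\nu_j-\nu_{j-1}\|_{BL}&\le\ell^4\omega_j,\label{eq:K1}\\
 \big|S_{\nu_j-\nu_{j-1}}(y)-\hat F_j(y)+\hat F_{j-1}(y)\big|
 &\le\ell^4\big\{(N_jy^{a'})^{-1/2}+N_j^{-1}+\omega_jy^{-a'-\beta'}\big\},\label{eq:K2}
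\end{align}
where $\nu_{-1}=0$ and $\hat F_{-1}=0$. This set shrinks as $a'$ or $\beta'$ increases. In the spirit of Donoho (1988), we select the lightest tail compatible with the data:
\[
 \hat a=\max\{a'\in n^{-1}\mathbb N\cap[1,\ell]:\K(a',\beta)\ne\emptyset\},\qquad\hat\gamma=1/\hat a.
\]
Let $\hat\nu$ be the last component $\nu_J$ of any element of $\K(\hat a,\beta)$. Our bounds hold simultaneously for all such choices. Define $\hat q$ and $\hat e$ by substituting $S_{\hat\nu}$ and $\hat m$ into the definition of the quantile and into \eqref{eq:exp}, and set
\begin{equation}\label{eq:est}
 \widehat{\RECTM}_k=\hat e^{\,k}\,
 \frac{\int(1-k/t)^{-1}\,\hat e^{\,-t}\,\hat\nu(dt)}{\int\hat e^{\,-t}\,\hat\nu(dt)}.
\end{equation}
An estimator is set to $1$ when its definition does not apply. For a point mass $\hat\nu$, formula \eqref{eq:est} reduces to the approximation used by Xiong and Peng (2023). The fit uses $s$ and $\beta$ but no other parameter of the class.

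The main results are stated in Section \ref{sec2} and illustrated in Section \ref{sec3}. Section \ref{sec4} contains the lemmas and proofs.

\section{Main results}\label{sec2}

We begin with the exponents. Put
\[
 b=\beta\gamma,\qquad \tau_0=\frac1{1+2b},\qquad \vartheta=\frac{\pi\tau_0}2,\qquad T=\tan\vartheta,\qquad B=\frac{\tau_0}{\sin\vartheta}\in(\tau_0,1).
\]
Let $V(\tau)=\min\{b\tau,(1-\tau)/2\}$ for $0\le\tau\le B$, and for $\tau>B$ let
\begin{equation}\label{eq:V}
 V(\tau)=\frac{1-\tau}2+\frac{\tau}{2\vartheta}\arctan\frac{T\sqrt{\tau^2-B^2}}{\tau}
 -\frac1\pi\arctan\frac{T\sqrt{\tau^2-B^2}}{\tau_0}.
\end{equation}
Lemma \ref{lem1} shows that $V$ is positive and bounded on $(0,\infty)$. Define
\begin{align}
 W(\tau)&=\min_{0\le\theta\le1}\big\{r(1-\theta)+\theta V(\tau/\theta)\big\},\label{eq:W}\\
 H_d(\kappa)&=\min_{\tau\ge\kappa}\big\{W(\tau)+(1-d\gamma)(\tau-\kappa)\big\},\label{eq:H}
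\end{align}
where $\theta V(\tau/\theta)=0$ at $\theta=0$. Both are positive for $\tau,\kappa>0$ and $d\gamma<1$.

Let $\Theta_n$ stand for $q(\alpha_n|x)$, $e(\alpha_n|x)$ or $\RECTM_k(\alpha_n|x)$, and let $\hat\Theta_n$ be its estimator. We attach to these three targets the orders $d=0$, $d=1$ and $d=k\vee1$, respectively. Exponents are evaluated at the tail index of the law under consideration. Infima below are over all estimators.

\begin{theorem}\label{th1}
Let $\kappa\ge1$ and $\alpha_n=1-n^{-\kappa}$. For every $\varepsilon>0$,
\[
 \sup_{P\in\PP}P\Big(\big|\hat\Theta_n/\Theta_n-1\big|>n^{-H_d(\kappa)+\varepsilon}\Big)\longrightarrow0.
\]
\end{theorem}

The exponent cannot be improved, even when $\gamma$ is known.

\begin{theorem}\label{th2}
Let $\kappa\ge1$ and $\alpha_n=1-n^{-\kappa}$. Suppose that $m_0$ is bounded above by the Gamma$(\lambda,1)$ distribution function for some $\lambda>0$. For every $a_0\in I$ and $\varepsilon>0$,
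\[
 \liminf_{n\to\infty}\ \inf_{\tilde\Theta_n}\ \sup_{P\in\PP:\,\gamma=1/a_0}
 P\Big(\big|\tilde\Theta_n/\Theta_n-1\big|>n^{-H_d(\kappa)-\varepsilon}\Big)\ge\frac12.
\]
\end{theorem}

The minimizations in \eqref{eq:W} and \eqref{eq:H} give two changes of regime.

\begin{corollary}\label{cor1}
Let $\kappa\ge1$ and $\kappa_*=B\sqrt{1+\cos^2\vartheta\,\cot^2(\pi r)}$.
\begin{itemize}
\item[(i)] If $\kappa\le\kappa_*$, then $W(\kappa)=r+\kappa V'(\kappa_*)$. If $\kappa\ge\kappa_*$, then $W(\kappa)=V(\kappa)$, and $H_d(\kappa)$ has the same value as for $p=0$.
\item[(ii)] We have $H_d(\kappa)=W(\kappa)$ if and only if $d\gamma\le1+W'(\kappa)$. This holds whenever $d\gamma\le1/2$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem1}
Suppose that $Q\{a_0<a(x,\cdot)<a_0+v\}>0$ for every $v>0$. By \eqref{eq:model}, $y^{a_0}\bar F(y|x)$ is the sum of a constant, a term $O(y^{-\beta})$, and a positive term that tends to zero more slowly than any power of $y$. Hence $\bar F(\cdot|x)$ is not second-order regularly varying with a negative second-order parameter. Theorem \ref{th1} gives a polynomial rate nevertheless.
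\end{remark}

\begin{remark}
Corollary \ref{cor1}(i) is the reason for using several windows. The widest window carries the extrapolation. Each narrower one supplies a correction of size about $\omega_j$, which needs only a low relative accuracy.
\end{remark}

Knowledge of $\beta$ can be dispensed with. Put
\[
 \check a=-\ell^{-1/2}\log\hat F_0\big(e^{\sqrt\ell}\big)-\frac1{\log\ell},\qquad
 \check\beta=\max\{\beta'\in\ell^{-1}\mathbb N\cap(0,\ell]:\K(\check a,\beta')\ne\emptyset\}.
\]

\begin{theorem}\label{th3}
Suppose that $m_0(v)\ge\exp(-Cv^{-\lambda})$ on $(0,1]$ for some $\lambda>0$. Then Theorem \ref{th1} remains true when $\hat\nu$ is taken from $\K(\check a,\check\beta)$.
\end{theorem}

The last two theorems concern the tail index and the range of accessible levels. Their lower bounds need a class that is not too small. We call $\PP_4$ \emph{rich} if $C\ge C_0$ and $m_0(v)\le\min(1,\sqrt v)/C_0$, where $C_0$ is an absolute constant fixed in the proof.

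\begin{theorem}\label{th4}
There is $K_1<\infty$ such that $\sup_{P\in\PP_4}P\big(|\hat\gamma-\gamma|>K_1(\log n)^{-2}\big)\to0$. If $\PP_4$ is rich, there is $K_2>0$ such that
\[
 \liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{P\in\PP_4}P\big(|\tilde\gamma-\gamma|>K_2(\log n)^{-2}\big)\ge\frac12.
\]
\end{theorem}

\begin{theorem}\label{th5}
Let $1-1/n\le\alpha_n<1$. If $|\log(1-\alpha_n)|=o((\log n)^2)$, then $\hat\Theta_n/\Theta_n\to1$ in probability, uniformly over $\PP_4$. If this condition fails and $\PP_4$ is rich, no estimator of $\Theta_n$ has this property.
\end{theorem}

\section{Examples}\label{sec3}

\noindent\textbf{Burr tails.} Let $Z$ be independent of $X$ and $P(Y>y|X=x',Z=z)=(1+y^{a(x',z)})^{-1}$. This is the simulation model of Xiong and Peng (2023) with an additional, omitted covariate. It has the form \eqref{eq:model} with $c=1$ and $\delta=-y^\beta/(1+y^{a})$. If $a$ is $s$-H\"older in $x'$ uniformly in $z$, the bounds on $\delta$ in C1 and C3 hold for every $0<\beta<\inf a$.

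\medskip\noindent\textbf{Gaussian omitted covariates.} Take $p=0$. Let $Z$ be standard normal in dimension $2\lambda$, and let $Y$ given $Z$ be Pareto with exponent $a_0+|Z|^2/2$. Then
\begin{equation}\label{eq:ex}
 \bar F(y)=y^{-a_0}(1+\log y)^{-\lambda},\qquad y\ge1.
\end{equation}
With $u=\log e(\alpha)$ and $t=1/(1-\alpha)$, differentiating \eqref{eq:exp} gives $d\log t/du=a_0+\lambda/u+O(u^{-2})$. At level $1-n^{-\tau}$, the population version of the expectile-based Hill estimator therefore equals $\gamma-(\lambda\gamma+o(1))/(\tau\log n)$. Also $\RECTM_k(\alpha)$ is asymptotic to a constant times $t^{k\gamma}(\log t)^{-k\lambda\gamma}$. Extrapolate the exact tail moment from level $1-n^{-\tau}$ to level $1-n^{-\kappa}$ with this index. The ratio of the result to the true value tends to
\[
 \big\{(\kappa/\tau)\exp(1-\kappa/\tau)\big\}^{k\lambda\gamma}<1,\qquad0<\tau<\kappa.
\]
So the Weissman factor understates the risk by a fixed proportion.

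\medskip\noindent\textbf{Values of the exponents.} For $b=1$ we have $B=2/3$, $V(1)\approx0.098$ and $V(2)\approx0.047$. With $s=1$, the threshold $\kappa_*$ is about $0.75$, $0.88$, $1.04$ and $1.90$ for $p=1,2,3$ and $8$. Up to two recorded covariates therefore leave the exponent unchanged at level $1-1/n$, and up to eight at level $1-1/n^2$. These exponents are well below the value $b/(1+2b)=1/3$ for a single power law, and by Theorem \ref{th2} the loss is unavoidable. Our results are asymptotic. The powers of $\ell$ in the estimator were chosen to simplify the proofs and are not calibrated for finite samples.

\section{Proof}\label{sec4}

Throughout, $n$ is large. The symbols $\lesssim$, $\asymp$, $O$ and $o$ are uniform over the class under consideration. Let $\mu_{x'}$ be the image of $c(x',z)Q(dz)$ under $z\mapsto a(x',z)$, and put $\mu=\mu_x$ and $S=S_\mu$. By C1,
\begin{equation}\label{eq:rem}
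 |\bar F(y|x)-S(y)|\le C^2y^{-\beta}S(y)\le C^3y^{-a_0-\beta},\qquad y\ge1.
\end{equation}

We need six lemmas. The first identifies $V$ as a Green potential on the half-plane $\mathbb H=\{z\in\mathbb C:\Re z\ge0\}$.

\begin{lemma}\label{lem1}
There is a nonnegative $\sigma\in L^2(0,B)$ such that
\begin{equation}\label{eq:pot}
 V(z)=\int_0^B\log\Big|\frac{z+t}{z-t}\Big|\,\sigma(t)\,dt
\end{equation}
extends $V$ continuously to $\mathbb H\cup\{\infty\}$. On $(0,\infty)$ we have $V>0$ and, almost everywhere, $-1/2\le V'\le b$. For $\tau\ge B$,
\begin{equation}\label{eq:Vprime}
 V'(\tau)=-\frac12+\frac1{2\vartheta}\arctan\Big(T\sqrt{1-B^2/\tau^2}\Big).
\end{equation}
Let $\Lambda>0$, and let $f$ be continuous on $\mathbb H$ and analytic inside. If $|f|\le1$ on $\mathbb H$ and $|f|\le e^{-\Lambda V}$ on $[0,B]$, then $|f|\le e^{-\Lambda V}$ on $\mathbb H$.
\end{lemma}

\noindent{\bf Proof. }
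For $w\notin[0,B^2]$ define, with principal branches,
\[
 \Phi(w)=-\frac12+\frac1{2\vartheta}\arctan\Big(T\sqrt{1-B^2/w}\Big).
\]
The square root has positive real part, and $\arctan$ maps the open right half-plane into the strip $0<\Re<\pi/2$. So $\Phi$ is analytic, $-1/2<\Re\Phi<b$ and $\Phi(\infty)=0$. As $w$ approaches $t^2\in(0,B^2)$ from above, the argument of $\arctan$ tends to $iT\sqrt{B^2/t^2-1}$, whose modulus exceeds $1$ exactly when $t<\tau_0$. Hence $\Re\Phi(t^2+i0)$ equals $b$ for $t<\tau_0$ and $-1/2$ for $\tau_0<t<B$. The imaginary part is $\pi\sigma(t)$, where
\[
 \sigma(t)=\frac1{4\pi\vartheta}\log\Big|\frac{t+T\sqrt{B^2-t^2}}{t-T\sqrt{B^2-t^2}}\Big|>0.
\]
Apart from a logarithmic singularity at $\tau_0^2$, the function $\Phi$ is bounded. Cauchy's formula thus gives $\Phi(w)=\int_0^B2t\sigma(t)(t^2-w)^{-1}dt$.

Denote the integral in \eqref{eq:pot} by $U(z)$. Since $\sigma\in L^2$, $U$ is continuous on $\mathbb H\cup\{\infty\}$. It vanishes on the imaginary axis, is positive inside $\mathbb H$, and is harmonic off $[0,B]$. There its derivative in the real direction is $\Re\Phi(z^2)$. Integrate from $i\epsilon$ to $\tau+i\epsilon$ and let $\epsilon\downarrow0$. By bounded convergence, $U=V$ on $[0,B]$, and $U'$ is given by \eqref{eq:Vprime} beyond $B$. Differentiating \eqref{eq:V} gives the same expression, so $U=V$ on $[0,\infty)$.

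Finally, $\log|f|+\Lambda V$ is subharmonic and bounded above on the open half-plane slit along $[0,B]$. It is nonpositive at every finite boundary point, hence everywhere by the Phragm\'en--Lindel\"of principle.
\qed

\medskip
The second lemma shows that the last inequality is essentially attained.

\begin{lemma}\label{lem2}
There are functions $f=f_\Lambda$, analytic on $\mathbb H$, such that as $\Lambda\to\infty$:
\begin{itemize}
\item[(i)] $|f(z)|\le\exp\{-\Lambda V(z)+o(\Lambda)\}$ uniformly on $\mathbb H$;
\item[(ii)] $f\ge0$ on $[0,\infty)$, $f$ increases on $[B,\infty)$, and $\log f=-\Lambda V+o(\Lambda)$ locally uniformly on $(B,\infty)$;
\item[(iii)] $f(z)=1+\int_0^\infty e^{-zv}g(v)\,dv$ for $\Re z>0$, with $g$ real and $\sup|g|=O(\Lambda)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof. }
Let $N=\lceil\Lambda\|\sigma\|_1/2\rceil$, and let $t_i$ be the quantile of order $(i-1/2)/N$ of the density $\sigma/\|\sigma\|_1$. Take
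\[
 f(z)=\prod_{i=1}^N\Big(\frac{z-t_i}{z+t_i}\Big)^2.
\]
The measures with mass $2/\Lambda$ at each $t_i$ converge weakly to $\sigma(t)dt$, which gives (ii).

For (i), bound the kernel in \eqref{eq:pot} from below by its minimum with $Kt$. This truncated kernel is continuous on the compact set $(\mathbb H\cup\{\infty\})\times[0,B]$, so its integrals converge uniformly in $z$ as $\Lambda\to\infty$. As $K\to\infty$ the limits increase to $V$, uniformly by Dini's theorem. This proves (i).

For (iii), list the zeros with multiplicity as $z_1,\dots,z_{2N}$ and let $\mathbf v=(\sqrt{2z_i})_i$. Let $\mathbf A$ be the lower triangular matrix with $\mathbf A+\mathbf A^\top=-\mathbf v\mathbf v^\top$. Its diagonal entries are $-z_i$, so
\[
 f(z)=\frac{\det(z-\mathbf A-\mathbf v\mathbf v^\top)}{\det(z-\mathbf A)}=1-\mathbf v^\top(z-\mathbf A)^{-1}\mathbf v.
\]
Thus $g(v)=-\mathbf v^\top e^{v\mathbf A}\mathbf v$. Since $\mathbf A+\mathbf A^\top\le0$, the matrix $e^{v\mathbf A}$ is a contraction, and $|g|\le|\mathbf v|^2\le4NB$.
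\qed

\medskip
The next two lemmas pass from survival functions to risk measures. Let $\alpha_n\to1$ and $\varrho_n=(1-\alpha_n)/(2\alpha_n-1)$. For a positive nonincreasing function $G$ on $[1,\infty)$, put $\Psi_d[G](t)=\int_t^\infty y^{d-1}G(y)dy$. By the quantile, expectile and tail moment of a pair $(G,m')$ we mean, respectively, $\inf\{y:G(y)\le1-\alpha_n\}$, the root $t$ of $\Psi_1[G](t)=\varrho_n(t-m')$, and $t^k+k\Psi_k[G](t)/G(t)$ at this root. The pair $(\bar F(\cdot|x),m^{(1)}(x))$ gives the targets, and $(S_{\hat\nu},\hat m)$ gives the estimators. Let $q_S$ and $e_S$ belong to $(S,m^{(1)}(x))$.

\begin{lemma}\label{lem3}
As $y\to\infty$, we have $-yS'(y)/S(y)\to a_0$ and $\Psi_d[S](y)\sim y^dS(y)/(a_0-d)$ for $d\in\{1,k\}$. Both $\log q_S$ and $\log e_S$ are asymptotic to $\gamma|\log(1-\alpha_n)|$.

Suppose that on $[(q_S\wedge e_S)/2,\,2(q_S\vee e_S)]$,
\[
 |G/S-1|\le\eta,\qquad|\Psi_1[G]/\Psi_1[S]-1|\le\eta',\qquad|\Psi_k[G]/\Psi_k[S]-1|\le\eta'',
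\]
and that $|m'-m^{(1)}(x)|\le\eta'e_S$, where $\eta,\eta',\eta''\to0$. Then the quantile, expectile and tail moment of $(G,m')$ equal those of $(S,m^{(1)}(x))$ up to relative errors $O(\eta)$, $O(\eta')$ and $O(\eta+\eta'+\eta'')$.
\end{lemma}

\noindent{\bf Proof. }
Fix $v>0$. By C2, $y^{a_0}S(y)\ge y^{-v}m_0(v)/C$. Splitting the integral at $t=a_0+2v$ gives, for $\log y\ge1/(2v)$,
\[
 0\le-\frac{yS'(y)}{S(y)}-a_0=\frac{\int(t-a_0)y^{-t}\mu(dt)}{S(y)}\le2v+\frac{2C^2vy^{-v}}{m_0(v)}.
\]
This proves the first limit, and the next assertions follow by integration.

The claim for the quantile follows from $S(\lambda y)\le\lambda^{-a_0}S(y)$ for $\lambda\ge1$. The function $\Psi_1[G](t)-\varrho_n(t-m')$ is strictly decreasing. By the hypotheses and the equation for $e_S$, it is nonnegative at $(1-3\eta')e_S$ and nonpositive at $(1+3\eta')e_S$. This gives the claim for the expectile. The last claim follows because $\log S$ and $\log\Psi_k[S]$ have bounded derivatives in $\log y$ for large $y$.
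\qed

\begin{lemma}\label{lem4}
Let $S$ be a fixed mixture as above with $S(1)=1$. Let $S$ and $G=(1+D)S$ be survival functions of laws on $[1,\infty)$ with finite moments of order $k\vee1$. Suppose that $D\ge0$, and that $D$, which may depend on $n$, is nondecreasing on $[q_S\wedge e_S,\infty)$. Put
\[
 D_0=D(q_S),\qquad D_d=\Psi_d[DS](e_S)/\Psi_d[S](e_S)\quad(d>0).
\]
Then the target of order $d$ satisfies $\Theta_n(G)/\Theta_n(S)-1\gtrsim\min(1,D_d)$.
\end{lemma}

\noindent{\bf Proof. }
For $\lambda\ge1$, Lemma \ref{lem3} gives $G(\lambda q_S)\ge(1+D_0)\lambda^{-2a_0}(1-\alpha_n)$. This settles the quantile.

Monotonicity gives $D(e_S)\le D_1$, and the mean $m'$ of $G$ is at least that of $S$. So $\Psi_1[G](t)-\varrho_n(t-m')$ is at least $D_1\Psi_1[S](e_S)$ at $e_S$. Beyond $e_S$ its slope is at least $-(1+D_1)S(e_S)-\varrho_n$. Since $\Psi_1[S](e_S)\asymp e_SS(e_S)\asymp e_S\varrho_n$, its root satisfies $e_G/e_S-1\gtrsim\min(1,D_1)$.

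Let $M_G(t)$ and $M_S(t)$ denote $\E[Y^k|Y>t]$ under the two laws. Both are nondecreasing, and $M_G\ge M_S$ on $[e_S,\infty)$ because $D$ is nondecreasing there. Lemma \ref{lem3} gives $tM_S'(t)/M_S(t)\to k$. Hence $M_G(e_G)/M_S(e_S)-1\gtrsim\min(1,D_1)$. This suffices unless $k>1$, $D_1<1$ and $D_k>2D_1$. In that case
\[
 M_G(e_G)-M_S(e_S)\ge M_G(e_S)-M_S(e_S)=\big(M_S(e_S)-e_S^k\big)\frac{D_k-D(e_S)}{1+D(e_S)}\gtrsim D_kM_S(e_S).
\]
\qed

\medskip
The fifth lemma is the basic error bound for the fit.

\begin{lemma}\label{lem5}
There are events $\Omega_n$, with $\inf_{P\in\PP}P(\Omega_n)\to1$, on which the following hold.
\begin{itemize}
\item[(i)] $|\hat m-m^{(1)}(x)|\le\ell n^{\gamma-r}$ and $\hat F_0(e^{\sqrt\ell})/S(e^{\sqrt\ell})=1+o(1)$.
\item[(ii)] Let $a_0-2/\log\ell\le a'\le a_0-C\ell^{-3}$ and $\beta-1/\ell\le\beta'\le\beta$. Then $\K(a',\beta')\ne\emptyset$, and each of its elements satisfies
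\begin{equation}\label{eq:master}
 |S_{\nu_J}(y)-S(y)|\lesssim\ell^5(1+\log y)\,y^{-a'}n^{-W(\tau)},\qquad y=n^{\gamma\tau},\ \tau>0.
\end{equation}
\end{itemize}
In particular $\hat a\ge a_-:=a_0-\ell^{-2}$, and \eqref{eq:master} holds for $\hat\nu$ with $a'=a_-$.
\end{lemma}

\noindent{\bf Proof. }
Define $\theta_j\in(0,1)$ by $\omega_j=n^{-r(1-\theta_j)}$. By C3, Chernoff's bound and $1/r=2+p/s$, with probability tending to one,
\begin{equation}\label{eq:N}
 N_j\gtrsim n\omega_j^{p/s}=\omega_j^{-2}n^{\theta_j}\quad(0\le j\le J),\qquad N_J\gtrsim n^{2r}.
\end{equation}
Condition on the $X_i$. Let $\bar F_j$ and $\mu_j$ be the averages of $\bar F(\cdot|X_i)$ and $\mu_{X_i}$ over the $j$th window. Apply Bernstein's inequality to the open and closed half-lines starting at the quantiles of $\bar F_j$ of order $i/N_j$, and use monotonicity between them. With probability tending to one, for all $j$ and $y$,
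\begin{equation}\label{eq:bern}
 |\hat F_j(y)-\bar F_j(y)|\lesssim\big(\ell\bar F_j(y)/N_j\big)^{1/2}+\ell/N_j.
\end{equation}

By C1 and C3, $\bar F_0(e^{\sqrt\ell})/S(e^{\sqrt\ell})\to1$. Also $N_0S(e^{\sqrt\ell})=n^{1-o(1)}$, so \eqref{eq:bern} gives the second part of (i). The conditional bias of $\hat m$ is $O(\omega_J)=O(n^{-r})$. If $a_0<2$, then $\gamma>r$, and Markov's inequality gives the first part of (i) with probability tending to one. If $a_0\ge2$, the conditional moments of any fixed order $\varsigma\in(1,2)$ are bounded. For independent centred variables, $\E|\sum\xi_i|^\varsigma\le2\sum\E|\xi_i|^\varsigma$ (von Bahr and Esseen, 1965). So the stochastic error of $\hat m$ is $O_P(n^{-2r(1-1/\varsigma)})$, which suffices for $\varsigma$ close to $2$. Let $\Omega_n$ be the intersection of these events.

We next check that $(\mu_j)_j\in\K(a',\beta')$. By C3, each $\mu_j$ is carried by $[a',\infty)$, has mass at most $C$, and satisfies $\|\mu_j-\mu\|_{BL}\lesssim\omega_j$. This gives \eqref{eq:K1}; for $j=0$ note that $\ell^4\omega_0=\ell$. The remainders $\Delta_j=\bar F_j-S_{\mu_j}$ satisfy
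\[
 |\Delta_0(y)|\le Cy^{-a'-\beta},\qquad|\Delta_j(y)-\Delta_{j-1}(y)|\lesssim\omega_j(1+\log y)y^{-a'-\beta}\quad(j\ge1).
\]
Together with \eqref{eq:bern}, $\bar F_j(y)\le2Cy^{-a'}$ and $N_{j-1}\ge N_j$, this gives \eqref{eq:K2}.

Now take any $(\nu_j)_j\in\K(a',\beta')$. With $\mu_{-1}=0$, put $\rho_j=(\nu_j-\nu_{j-1})-(\mu_j-\mu_{j-1})$ and
\[
 f_j(z)=\frac1{1+z}\int e^{-(t-a')z}\rho_j(dt),\qquad z\in\mathbb H.
\]
On $[a',\infty)$ the integrand is bounded by $1$ and is $|z|$-Lipschitz. So \eqref{eq:K1} gives $|f_j|\le2\ell^4\omega_j$ on $\mathbb H$. Let $0\le\tau\le\theta_jB$ and $y=n^{\gamma\tau}$. Then $y\le n$, $y^{a'}\le n^\tau$ and $y^{-\beta'}\lesssim n^{-b\tau}$. By \eqref{eq:K2} and \eqref{eq:N},
\[
 |f_j(\gamma\tau\ell)|\lesssim\ell^4\omega_j\big(n^{-(\theta_j-\tau)/2}+n^{-b\tau}\big)\lesssim\ell^4\omega_jn^{-\theta_jV(\tau/\theta_j)}.
\]
Apply Lemma \ref{lem1}, with $\Lambda=\theta_j\ell$, to a constant multiple of $f_j(\gamma\theta_j\ell z)/(\ell^4\omega_j)$. It shows that for \emph{all} $\tau>0$,
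\[
 |f_j(\gamma\tau\ell)|\lesssim\ell^4n^{-r(1-\theta_j)-\theta_jV(\tau/\theta_j)}\le\ell^4n^{-W(\tau)}.
\]
Since $\sum_j\rho_j=\nu_J-\mu_J$ and $J=O(\ell)$, we obtain \eqref{eq:master} with $S_{\mu_J}$ in place of $S$. Finally, $|S_{\mu_J}(y)-S(y)|\lesssim\omega_J(1+\log y)y^{-a'}$ and $\omega_J\le2n^{-r}\le2n^{-W(\tau)}$. This proves (ii).

It follows that $\hat a\ge a_0-C\ell^{-3}-1/n\ge a_-$, so $\K(\hat a,\beta)\subset\K(a_-,\beta)$.
\qed

\medskip
The last lemma uses the positivity of $\hat\nu$. Its final step is Karamata's polynomial approximation argument.

\begin{lemma}\label{lem6}
Let $P\in\PP_4$ and $U_n=o(\ell^2)$. On $\Omega_n$ we have $|\hat a-a_0|\lesssim\ell^{-2}$, and $S_{\hat\nu}(e^u)/S(e^u)\to1$ uniformly for $\gamma\ell/2\le u\le U_n$.
\end{lemma}

\noindent{\bf Proof. }
Put $u_0=\gamma\ell$ and $w=e^{-(t-a_-)}$. Let $\bar\mu$ and $\bar\nu$ be the images of $w^{u_0}\mu(dt)$ and $w^{u_0}\hat\nu(dt)$ under $t\mapsto w$. They are positive measures on $(0,1]$. By \eqref{eq:master} for $\tau\in[1,2]$, there is $c_0>0$ such that $|\int w^i\,d(\bar\nu-\bar\mu)|\le n^{-2c_0}$ for $0\le i\le u_0$.

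A polynomial of degree $N$ bounded by $1$ on $[0,1]$ is bounded by $7^N$ on the unit circle, by Bernstein's lemma. Its coefficients therefore have absolute sum at most $14^N$. So there is $c_1\in(0,1)$ such that, for polynomials $R$ of degree at most $c_1\ell$,
\begin{equation}\label{eq:poly}
 \Big|\int R\,d(\bar\nu-\bar\mu)\Big|\le n^{-c_0}\sup_{[0,1]}|R|.
\end{equation}

For $u_0\le M\le\ell^2$ let $\xi(w)=1/(1+M(1-w))$. With $T_N$ the Chebyshev polynomial,
\[
 R(w)=\xi(w)\big\{1-T_N(2w-1)/T_N(1+2/M)\big\}
\]
is a polynomial of degree $N-1$. Since $T_N(1+v)\ge1+N^2v$ for $v\ge0$, we have $|R-\xi|\le\eta\xi$ on $[0,1]$, where $\eta=1/(1+2N^2/M)$. If $iN\le c_1\ell$, then \eqref{eq:poly} applied to $R^i$ gives
\begin{equation}\label{eq:res}
 (1-\eta)^i\int\xi^i\,d\bar\nu\le(1+\eta)^i\int\xi^i\,d\bar\mu+2^in^{-c_0},
\end{equation}
and the same inequality with $\bar\mu$ and $\bar\nu$ interchanged.

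Let $m(v)=\mu[a_0,a_0+v]$. By C4, $m(2v)\le C^3m(v)$. Fix an integer $K$ with $2^K\ge2C^3$. Then $m(1/M)\gtrsim M^{-K}$, so $n^{-c_0}=o(m(1/M))$. For each fixed $i\ge K$,
\begin{equation}\label{eq:doub}
 \int\xi^i\,d\bar\mu\asymp m(1/M),\qquad\int w^M\,d\bar\mu\gtrsim m(1/M).
\end{equation}
Indeed, for $t\le a_0+1/M$ we have $\xi\ge1/3$ and $w^{u_0+M}\ge e^{-4}$, which gives the lower bounds. For the upper bound, use $1-w\ge\min(t-a_0,1)/2$ and split $t-a_0$ dyadically. This gives
\[
 \int\xi^K\,d\bar\mu\lesssim\sum_{j\ge0}2^{-jK}m(2^j/M)+M^{-K}\lesssim m(1/M).
\]

First take $N=\lfloor c_1\ell/(K+1)\rfloor$ and $M=N^2$, so that $\eta=1/3$. By \eqref{eq:res} and \eqref{eq:doub}, $\int\xi^{K+1}d\bar\nu\gtrsim\int\xi^Kd\bar\nu>0$. So the supremum of $\xi$ on the support of $\bar\nu$ is bounded away from zero. As $\hat\nu$ is carried by $[\hat a,\infty)$, this means $M(1-e^{-(\hat a-a_-)})\lesssim1$. The first claim follows.

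For $u_0/2\le u\le2u_0$, the second claim follows from \eqref{eq:master} and Lemma \ref{lem3}. For larger $u$ take $M=u-u_0=o(\ell^2)$. For fixed $i\ge K$ and $N=\lfloor c_1\ell/i\rfloor$ we now have $\eta\to0$. Hence $\int\xi^i\,d(\bar\nu-\bar\mu)=o(m(1/M))$. Moreover,
\[
 |w^M-e^{1-1/\xi}|\lesssim\xi^K/M,
\]
because $0\le e^{-v}-(1-v/M)^M\le v^2e^{-v}/M$ on $[0,M]$. The function $\xi^{-K}e^{1-1/\xi}$ is continuous on $[0,1]$, so it is a uniform limit of polynomials in $\xi$. Since $\int\xi^Kd(\bar\nu+\bar\mu)\lesssim m(1/M)$, it follows that $\int w^Md(\bar\nu-\bar\mu)=o(m(1/M))$. By \eqref{eq:doub},
\[
 \frac{S_{\hat\nu}(e^u)}{S(e^u)}=\frac{\int w^M\,d\bar\nu}{\int w^M\,d\bar\mu}\longrightarrow1.
\]
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
Work on $\Omega_n$ and fix a small $\epsilon>0$. We have $W(\tau)\le V(\tau)\le b\tau$. By \eqref{eq:master} and \eqref{eq:rem}, both $G=S_{\hat\nu}$ and $G=\bar F(\cdot|x)$ therefore satisfy
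\begin{equation}\label{eq:GS}
 |G(n^{\gamma\tau})-S(n^{\gamma\tau})|\le n^{-\tau-W(\tau)+\epsilon(1+\tau)},\qquad\tau>0.
\end{equation}
The points of the interval in Lemma \ref{lem3} are of the form $t=n^{\gamma\kappa+o(1)}$. There $S(t)=n^{-\kappa+o(1)}$ and $\Psi_d[S](t)=n^{-(1-d\gamma)\kappa+o(1)}$ for $d\in\{1,k\}$. As $W$ is Lipschitz, $|G(t)/S(t)-1|\le n^{-W(\kappa)+O(\epsilon)}$. For $\tau\ge\kappa$,
\[
 W(\tau)+(1-d\gamma)(\tau-\kappa)\ge\max\{H_d(\kappa),(1-d\gamma)(\tau-\kappa)\}.
\]
Integrating \eqref{eq:GS} with $y=n^{\gamma\tau}$ thus gives
\[
 \Big|\frac{\Psi_d[G](t)}{\Psi_d[S](t)}-1\Big|
 \le n^{o(1)}\int_{\kappa-o(1)}^\infty n^{-W(\tau)-(1-d\gamma)(\tau-\kappa)+\epsilon(1+\tau)}d\tau
 \le n^{-H_d(\kappa)+O(\epsilon)}.
\]
Also $|\hat m-m^{(1)}(x)|/e_S\le n^{-r+o(1)}$. Now $H_d(\kappa)\le W(\kappa)\le r$, and $H_d$ is nonincreasing in $d$. Applying Lemma \ref{lem3} to both choices of $G$, with $\epsilon$ small, proves the theorem.
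\qed

\medskip\noindent{\bf Proof of Corollary \ref{cor1}.}
By \eqref{eq:V} and \eqref{eq:Vprime}, for $t\ge B$,
\[
 V(t)-tV'(t)=\frac12-\frac1\pi\arctan\frac{T\sqrt{t^2-B^2}}{\tau_0}.
\]
This decreases from $1/2$ to $0$ and equals $r$ at $t=\kappa_*$. The derivative in $\theta$ of the expression in \eqref{eq:W} is $V(t)-tV'(t)-r$ at $t=\tau/\theta$. So for $\tau\ge1$ the minimum is attained at $\theta=\min(1,\tau/\kappa_*)$. For $p=0$ we have $\kappa_*=B<1$. This gives (i). By (i) and \eqref{eq:Vprime}, $W$ is convex and differentiable on $[1,\infty)$ with $W'\ge-1/2$, which gives (ii).
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
Let $\tau\ge\kappa$ attain the minimum in \eqref{eq:H}; for $d=0$ this is $\tau=\kappa$. Let $\theta=\min(1,\tau/\kappa_*)>0$, which attains the minimum in \eqref{eq:W}. Put
\[
 \omega=n^{-r(1-\theta)},\qquad\Lambda=\theta\ell,\qquad L=\gamma\Lambda,\qquad f_n(u)=f_\Lambda\big((u+2)/L\big).
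\]
Lemma \ref{lem2}(i), Cauchy's estimate on discs of radius one and the uniform continuity of $V$ give $f_n(u)+|f_n'(u)|\le n^{o(1)}e^{-\Lambda V(u/L)}$ for $u\ge0$. Hence
\begin{equation}\label{eq:fn}
 f_n(u)+|f_n'(u)|\le n^{o(1)}\times
 \begin{cases}
 e^{-\beta u},&0\le u\le L\tau_0+1,\\
 \min\{1,(e^{a_0u}n^{-\theta})^{1/2}\},&u\ge L\tau_0.
 \end{cases}
\end{equation}

Under both hypotheses let $X$ be uniform on the unit ball around $x$, and let $Y\ge1$. Under $P_0$, let $Q$ be the Gamma$(\lambda,1)$ law, $a(x',z)=a_0+z$, $c=1$ and $\delta=0$. The conditional survival function $S$ is then \eqref{eq:ex}. Fix a smooth nondecreasing $\zeta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $P_1$ by
\[
 \bar F(e^u|x')=S(e^u)\big\{1+\chi(x')f_n(u)\zeta(u-L\tau_0)\big\},\qquad
 \chi(x')=n^{-\varepsilon/2}\big(\omega-\|x'-x\|^s\big)_+.
\]

Under $P_0$ the hazard rate of $\log Y$ lies in $[1,a_0+\lambda]$. So the density ratio $dP_1/dP_0$ equals $1$ for $u\le L\tau_0$, and differs from $1$ by $O\big(\chi(x')(f_n(u)+|f_n'(u)|)\big)=o(1)$ otherwise. In particular $P_1$ is a probability law. By \eqref{eq:fn},
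\[
 \int\Big(\frac{dP_1}{dP_0}-1\Big)^2dP_0
 \le n^{-\varepsilon+o(1)}\omega^{2+p/s}\int_0^\infty\min\{e^{-a_0u},n^{-\theta}\}\,du
 =n^{-1-\varepsilon+o(1)}.
\]
Thus the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ tends to zero.

We check that $P_1\in\PP$. By Lemma \ref{lem2}(iii) and the convolution theorem, $f_n(u)(1+u)^{-\lambda}=\int e^{-uz}w_n(z)Q(dz)$, where
\[
 w_n(z)=1+\int_0^zLg\big(L(z-v)\big)e^{-(z-v)}(v/z)^{\lambda-1}dv.
\]
Splitting the integral at $z/2$ shows that $\sup|w_n|=O(\ell^2)$. So $P_1$ has the form \eqref{eq:model} with the same $Q$ and $a$, and with
\[
 c(x',z)=1+\chi(x')w_n(z),\qquad
 \delta(e^u|x',z)=-\chi(x')e^{\beta u}f_n(u)\big(1-\zeta(u-L\tau_0)\big).
\]
We have $0\le\chi\le n^{-\varepsilon/2}$ and $|\chi(x')-\chi(x)|\le n^{-\varepsilon/2}\|x'-x\|^s$. With \eqref{eq:fn}, this verifies C1--C3.

At $x$, Lemma \ref{lem4} applies with $D(e^u)=n^{-\varepsilon/2}\omega f_n(u)\zeta(u-L\tau_0)$. Indeed $D\ge0$, and $D$ increases for $u\ge LB$, while $\log q_S$ and $\log e_S$ are asymptotic to $\gamma\kappa\ell$ and $\kappa>B$. Let $y_*=q_S$ if $d=0$, and $y_*=e_S\vee n^{\gamma\tau}$ otherwise. Lemma \ref{lem2}(ii) gives $D(y_*)=n^{-\varepsilon/2-W(\tau)+o(1)}$. For $d>0$ we have $D_d\ge D(y_*)\Psi_d[S](y_*)/\Psi_d[S](e_S)$. In all cases, therefore,
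\[
 \Theta_n(P_1)/\Theta_n(P_0)-1\ge n^{-H_d(\kappa)-\varepsilon/2+o(1)}.
\]
No number lies within relative distance $n^{-H_d(\kappa)-\varepsilon}$ of both targets. The two error probabilities of any estimator thus add up to at least $1-o(1)$.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
For $u>0$ and $v\in(0,1]$,
\[
 C^{-1}\exp(-uv-Cv^{-\lambda})\le e^{a_0u}S(e^u)\le C.
\]
Take $u=\sqrt\ell$ and $v=u^{-1/(1+\lambda)}$. Lemma \ref{lem5}(i) then gives $\check a=a_0-(1+o(1))/\log\ell$ on $\Omega_n$. By Lemma \ref{lem5}(ii), $\check\beta\ge\beta-1/\ell$. So the selected sequence belongs to $\K(\check a,\beta-1/\ell)$ and satisfies \eqref{eq:master} with $a'=\check a$. This implies \eqref{eq:GS}, and the proof of Theorem \ref{th1} applies unchanged.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th4}.}
The upper bound is contained in Lemma \ref{lem6}. The lower bound uses moment matching. Fix $a_1$ in the interior of $I$ and let $N=\lceil2\ell\rceil$. Let $X$ be uniform on the unit ball around $x$, and take $a(x',z)=a_1+1-\cos z$, $c=1$ and $\delta=0$. Define $P_0$, $P_1$ and $P_2$ by taking $Q$ uniform on, respectively,
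\[
 [0,2\pi),\qquad\{2\pi i/N:0\le i<N\},\qquad\{\pi(2i+1)/N:0\le i<N\}.
\]
Up to absolute constants, $Q\{a(x,\cdot)\le a_0+v\}$ equals $\min(1,\sqrt v)$ for $P_0$, and $\min(1,\sqrt v+1/N)$ for the other two. So all three laws belong to a rich class $\PP_4$ if $C_0$ is large enough.

The density of $\log Y$ is
\[
 e^{-(a_1+1)u}\sum_{i\ge0}\frac{u^i}{i!}\int(a_1+1-\cos z)\cos^iz\,Q(dz).
\]
The three measures $Q$ agree on trigonometric polynomials of degree below $N$, so the terms with $i\le N-2$ coincide. The pairwise total variation distances are therefore $O\big(\sum_{i\ge N-1}(a_1+1)^{-i-1}\big)=O(2^{-N})=o(1/n)$. The $n$-fold products are thus at distance $o(1)$. On the other hand, the values of $a_0$ under $P_0$ and $P_2$ differ by $1-\cos(\pi/N)\asymp\ell^{-2}$. The two-point argument completes the proof.
\qed

\medskip\noindent{\bf Proof of Theorem \ref{th5}.}
Suppose first that $|\log(1-\alpha_n)|=o(\ell^2)$, and work on $\Omega_n$. By Lemma \ref{lem6}, $S_{\hat\nu}/S\to1$ uniformly on $[(q_S\wedge e_S)/2,\,n(q_S\vee e_S)]$. Both functions satisfy $G(\lambda y)\le\lambda^{-a_-}G(y)$ for $\lambda\ge1$, and $a_--(k\vee1)$ is bounded away from zero. So the range beyond this interval contributes negligibly to $\Psi_1$ and $\Psi_k$ at the points considered in Lemma \ref{lem3}. With Lemma \ref{lem5}(i), the hypotheses of Lemma \ref{lem3} hold for $(S_{\hat\nu},\hat m)$. By \eqref{eq:rem} they hold for $(\bar F(\cdot|x),m^{(1)}(x))$ as well. Hence $\hat\Theta_n/\Theta_n\to1$.

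Otherwise, pass to a subsequence on which $|\log(1-\alpha_n)|/\ell^2$ is bounded away from zero. Use $P_0$ and $P_1$ from the preceding proof. In terms of the modified Bessel functions $I_i$, we have $e^{u\cos z}=I_0(u)+2\sum_{i\ge1}I_i(u)\cos(iz)$. So the ratio of the two survival functions is $1+D$, where
\[
 D(e^u)=2\sum_{i\ge1}I_{iN}(u)/I_0(u).
\]
By Amos (1974), $I_{i+1}(u)/I_i(u)$ increases in $u$ and is at least $u/(i+1+\sqrt{u^2+(i+1)^2})$, which is at least $e^{-(i+1)/u}$. Thus $D$ is nonnegative and increasing, and $D(e^u)\ge2e^{-N^2/u}$. By Lemma \ref{lem3}, $\log(q_S\wedge e_S)/N^2$ is bounded away from zero. By Lemma \ref{lem4}, so is $\Theta_n(P_1)/\Theta_n(P_0)-1$. Since $P_0^{\otimes n}$ and $P_1^{\otimes n}$ are at distance $o(1)$, no estimator is consistent under both.
\qed

\begin{thebibliography}{99}\small

\bibitem{} Amos, D.E. (1974). Computation of modified Bessel functions and their ratios. {\it Math. Comp.} 28, 239--251.

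\bibitem{} Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem{} Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. {\it Test} 20, 311--333.

\bibitem{} de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. {\it Extremes} 19, 661--686.

\bibitem{} Donoho, D.L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.

\bibitem{} Einmahl, J.H.J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. {\it Ann. Statist.} 51, 1331--1356.

\bibitem{} El Methni, J., Gardes, L. and Girard, S. (2014). Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. {\it Scand. J. Stat.} 41, 988--1012.

\bibitem{} Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2022). Nonparametric extreme conditional expectile estimation. {\it Scand. J. Stat.} 49, 78--115.

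\bibitem{} Hall, P. (1982). On some simple estimates of an exponent of regular variation. {\it J. Roy. Statist. Soc. B} 44, 37--42.

\bibitem{} Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.} 12, 1079--1084.

\bibitem{} Kuczy\'nski, J. and Wo\'zniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. {\it SIAM J. Matrix Anal. Appl.} 13, 1094--1122.

\bibitem{} Li, C., Lin, L. and Dunson, D.B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. {\it Bernoulli} 25, 1999--2028.

\bibitem{} Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. {\it Econometrica} 55, 819--847.

\bibitem{} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

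\bibitem{} Saff, E.B. and Totik, V. (1997). {\it Logarithmic Potentials with External Fields}. Springer.

\bibitem{} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} 36, 299--303.

\bibitem{} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. {\it J. Amer. Statist. Assoc.} 73, 812--815.

\bibitem{} Xiong, Q. and Peng, Z. (2023). Expectile-based conditional tail moments with covariates. arXiv:2310.18963.

\bibitem{} Yang, T.T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.

\end{thebibliography}

\end{document}
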